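# Robust Reinforcement Learning with a Training-Loss Budget Needs No Coverage: Horizon-Free Minimax Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A budget on the training loss of a generative world model defines a non-rectangular uncertainty set for offline robust reinforcement learning. We determine how much data is needed to solve the resulting problem. Consider $S$ states, $A$ actions, returns normalized to $[0,1]$, and the set of all kernels with excess log-loss at most $\tau$. The minimax number of offline transitions needed for robust suboptimality $\epsilon$ is

$$\tilde\Theta\Big(\frac{S}{\tau\epsilon^2}+\frac{SA}{\tau\epsilon}\Big).$$

The upper bound holds for every data distribution. It involves no coverage coefficient, minimum transition probability or horizon, even inside the logarithms. On arbitrary state spaces, any generative model of the data with KL error $\tilde O(\tau\epsilon^2)$ suffices. For parametric diffusion and VAE sets enlarged by guidance and resets, we obtain a guarantee without realizability. All upper bounds rest on a stability theorem: a relative change $\theta$ in the budget moves the robust value by $O(\theta\log(1/\theta\tau))$ in every MDP. With the KL divergence in the opposite direction, horizon-free learning is impossible.

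## 1 Introduction

Offline reinforcement learning (RL) often trains a policy inside a generative model of the environment, where the policy can profit from the model's mistakes. Distributionally robust RL counters this by optimizing the worst return over a set of transition kernels. Following Wen & Yang (2026), the GIRO paper (Anonymous, 2026) takes this set to be the generative models whose training loss stays within a budget. It shows that the budget bounds a KL divergence averaged over the data, with the true dynamics as the first argument, and it analyzes an optimization method for the resulting problem.

That analysis uses the population loss. It leaves open whether the robust policy can be learned from a finite dataset, and what the dataset must cover. There are two obstacles. The set is non-rectangular, so the robust Bellman equation behind standard analyses is unavailable. Also, data locate the boundary of the set only approximately, and over a long horizon a slightly larger budget might let the adversary trap the agent.

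For rectangular KL balls of radius $\sigma$, Shi & Chi (2024) obtain, in our normalization, the sample complexity

$$\tilde O\Big(\frac{S\,C_{\rm rob}}{P_{\min}\,\sigma^2(1-\gamma)^2\epsilon^2}\Big).$$

Here $C_{\rm rob}$ measures how well the data cover the optimal policy under perturbed dynamics, and $P_{\min}$ is a smallest positive transition probability. Their lower bounds show that dependence on coverage is unavoidable.

We prove that under a loss budget, $C_{\rm rob}$, $P_{\min}$ and $\gamma$ all disappear. The main step shows that an adversary can give up a small fraction of its budget almost for free. It interpolates geometrically toward the reference dynamics and sends the lost probability mass to a worst state. This turns errors in training loss into errors in robust value, on any state space and at any horizon.

For finite MDPs we then determine the minimax rate. Our algorithm trains several robust policies on random halves of the data and deploys one at random. We prove that no kernel in the true uncertainty set can defeat two of these policies, which removes $A$ from the $\epsilon^{-2}$ term. Two lower bounds show that both terms of the rate are necessary.

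## 2 Related Work

**Sample Complexity of Robust RL.** Sharp rates are known for several families of local divergence balls (Shi et al., 2023; Wang et al., 2026). The offline guarantees of Shi & Chi (2024) and Blanchet et al. (2023) assume robust partial coverage. Those works use different uncertainty sets, so their lower bounds do not conflict with our results. For non-robust offline RL, Wang et al. (2024) give horizon-free bounds that count whole trajectories and require coverage. We count single transitions.

**Likelihood-Based Uncertainty Sets.** Nilim & El Ghaoui (2005) and Wiesemann et al. (2013) start from joint likelihood regions and pass to rectangular approximations. Uehara & Sun (2022) and Rigter et al. (2022) use sets of well-fitting models for pessimism, with guarantees on the nominal return under coverage. The closest work is Li et al. (2025), which uses the same averaged KL divergence for finite average-reward problems and proves large-deviation optimality. We know of no earlier minimax rate for the robust objective over this set.

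**Techniques.** Applying Hölder's inequality to geometric means of positive matrices goes back to Kingman (1961). See Cubuktepe et al. (2017) for related convexity in MDPs, and Ho & Salimans (2022) for guidance in diffusion models. Our dual certificates adapt empirical likelihood (Owen, 1988), and our comparison of truncated KL with Hellinger distance is in the spirit of Wong & Shen (1995). The algorithm is a form of subagging (Bühlmann & Yu, 2002). Its analysis draws on offset processes (Liang et al., 2015) and on the idea of bounding the joint failure of two learners (Aden-Ali et al., 2024).

## 3 Preliminaries

**MDPs.** The state and action spaces $\mathcal S,\mathcal A$ are standard Borel. The reward $R\in[0,1]$, initial law $\rho$ and discount $\gamma\in[0,1)$ are known. Write $x=(s,a)$ and $\kappa=1-\gamma$. For a kernel $Q$, let $Q_x$ be its next-state law, and define

$$V_\pi^Q(s)=\kappa\,\mathbb E_{\pi,Q}\Big[\sum_{t\ge0}\gamma^tR(s_t,a_t)\,\Big|\,s_0=s\Big]\in[0,1].$$

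Its mean under $\rho$ is $V_\pi^Q(\rho)$. We write $\nu(f)$ for $\int f\,d\nu$ and $\Pi$ for the set of stationary randomized policies.

**Offline Data.** The data are i.i.d. triples $(s,a,s')$ from $m=\mu P$, meaning $x\sim\mu$ and $s'\sim P_x$. Both $\mu$ and $P$ are unknown and arbitrary. We use $\mathrm{Hel}^2(m,m')=\int(\sqrt{dm}-\sqrt{dm'})^2$, which is at most $\mathrm{KL}(m\|m')$.

Throughout, $\tau\in(0,1]$, $\epsilon,\delta\in(0,1/2]$ and $L=\log(e/\epsilon\tau)$. The letters $c,C$ denote positive absolute constants.

## 4 Loss-Budget Uncertainty Sets

**Unrestricted Models.** Define the excess log-loss and the robust value by

$$J_m(Q)=\mathbb E_{x\sim\mu}\,\mathrm{KL}(P_x\|Q_x),\qquad \Psi_{m,\tau}(\pi)=\inf_{Q:\,J_m(Q)\le\tau}V_\pi^Q(\rho).$$

As in GIRO, the benchmark is the best stationary policy, with value $\Psi^*=\sup_{\pi\in\Pi}\Psi_{m,\tau}(\pi)$.

By Lemma 1 of Anonymous (2026) and data processing, the diffusion and VAE sets of KL radius $\tau$ lie inside $\{J_m\le\tau\}$. With an unrestricted prior and decoder, the VAE set equals it. Indeed, if $q$ is the frozen encoder, the joint model $Q(ds'|x)\,q(dz|x,s')$ has divergence exactly $J_m(Q)$.

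**Parametric Models.** Let $\Xi$ be a finite parameter set, such as a class of networks with finite-precision weights. Model $\xi$ draws $z\sim G_\xi(\cdot|x)$ and reads off the next state by a fixed map. Here $z$ is a denoising trajectory or a state–latent pair. The laws $G_\xi(\cdot|x)$ are mutually absolutely continuous. A pretrained model $G_0$ in the class is fixed independently of the data. With $q$ the forward process or frozen encoder, the per-sample variational loss of $\xi$ relative to $G_0$ is

$$\ell_\xi(x,s')=\mathbb E_{z\sim q(\cdot|x,s')}\log\frac{dG_0}{dG_\xi}(z|x).$$

For a sub-probability kernel $K$ and a state $o$, let $K[o]$ be the kernel that sends the missing mass to $o$. For $w\in[0,1]$ and $\sigma\ge0$, let $K_{\xi,w,\sigma}$ be the next-state marginal of $e^{-\sigma}G_\xi^wG_0^{1-w}$. This unnormalized model has relative loss $\sigma+w\ell_\xi$. Define

$$\Psi^\Xi_{m,\tau}(\pi)=\inf\big\{V_\pi^{K_{\xi,w,\sigma}[o]}(\rho):\ \sigma+w\,m(\ell_\xi)\le\tau,\ o\in\mathcal S\big\}.$$

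Taking $w=1$ and $\sigma=0$ recovers GIRO's set, with the budget measured from the pretrained loss. We enlarge it because the original robust value can jump when a single model crosses the budget.

## 5 Robust Algorithm and Sample Complexity Results

### 5.1 Algorithm Design

On general spaces we use the plug-in rule, which replaces $m$ by an estimate and maximizes the robust value. For finite MDPs we combine several plug-in policies.

**Algorithm 1** (Half-sample robust ensemble)

1. Arrange $2n$ transitions into $n$ pairs, and set $k=\lceil4/\epsilon\rceil$.
2. For $j=1,\dots,k$, select one transition from each pair using fresh fair coins. Let $m_j$ be the empirical law of the selected transitions.
3. Using $m_j$ alone, choose $\pi_j\in\Pi$ that maximizes $\Psi_{m_j,\tau}$ to within $c_0\epsilon/L$, where $c_0$ is a small absolute constant.
4. Output the policy $\hat\pi$ that draws $j$ uniformly at time zero and then follows $\pi_j$.

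### 5.2 Sample Complexity Results

All proofs are in Appendix A.

#### 5.2.1 Stability in the Budget

**Proposition 1** (Budget stability)**.** *For every $\gamma$, $m$, $\pi\in\Pi$ and $\theta\in(0,1/4]$,*

$$0\le\Psi_{m,(1-\theta)\tau}(\pi)-\Psi_{m,(1+\theta)\tau}(\pi)\le\omega(\theta):=6\theta\log\frac6{\theta\tau}.$$

*The same bound holds for $\Psi^\Xi$.*

No mixing condition or absorbing failure state is assumed.

#### 5.2.2 General State Spaces

The first theorem is a simulation lemma with no horizon or distribution-mismatch factor.

**Theorem 1** (Stability in the data law)**.** *If $\mathrm{Hel}^2(m,m')\le c\tau\epsilon^2/L^3$, then for every reward, initial law and discount factor,*

$$\sup_{\pi\in\Pi}|\Psi_{m,\tau}(\pi)-\Psi_{m',\tau}(\pi)|\le\epsilon.$$

Any generative model of the triples with KL error at most $c\tau\epsilon^2/L^3$ therefore yields a $2\epsilon$-optimal plug-in policy.

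**Corollary 1.** *If $m$ belongs to a finite class $\mathcal M$, maximum likelihood achieves this accuracy with probability $1-\delta$ from $CL^3\log(|\mathcal M|/\delta)/(\tau\epsilon^2)$ transitions.*

The parametric set requires neither realizability nor a model of $\mu$.

**Theorem 2** (Parametric generative models)**.** *Suppose that $|\ell_\xi|\le M$ and $m(\ell_\xi^2)\le M(\tau+m(\ell_\xi)_+)$ for all $\xi$. Let $\hat m$ be the empirical law of*

$$n\ge\frac{CML^2\log(2|\Xi|/\delta)}{\tau\epsilon^2}$$

*transitions. With probability at least $1-\delta$, $\ \sup_{\pi\in\Pi}|\Psi^\Xi_{m,\tau}(\pi)-\Psi^\Xi_{\hat m,\tau}(\pi)|\le\epsilon$.*

Any bound $|\ell_\xi|\le b$ with $b\ge1$ gives $M=b^2/\tau$. If the losses are exact log-likelihood ratios and $J_m(G_0)\le\tau$, one can take $M=8(b+2)$.

#### 5.2.3 Finite MDPs

**Theorem 3** (Minimax upper bound)**.** *Let $|\mathcal S|=S$ and $|\mathcal A|=A$, and suppose that*

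$$n\ge C\Big(\frac S{\tau\epsilon^2}+\frac{SA}{\tau\epsilon}\Big)\log^4\frac{nSA}{\epsilon\tau\delta}.$$

*For every $\mu$, $P$ and $\gamma$, Algorithm 1 satisfies $\Psi_{m,\tau}(\hat\pi)\ge\Psi^*-\epsilon$ with probability at least $1-\delta$.*

**Remark 1.** Coverage and horizon still affect how conservative a given budget is. If the nominal occupancy of $\pi$ is at most $C^\pi\mu$, Pinsker's inequality for geometrically stopped trajectories gives

$$V_\pi^P(\rho)-\Psi_{m,\tau}(\pi)\le\sqrt{C^\pi\tau/(2\kappa)}.$$

At the scale $\tau\asymp\kappa/C^\pi$, the first term of Theorem 3 is $SC^\pi/(\kappa\epsilon^2)$, the optimal rate for non-robust offline RL (Li et al., 2024). Once $\tau$ is chosen, coverage and horizon carry no further statistical cost.

## 6 Lower Bounds

Both results allow the learner to output any history-dependent randomized policy.

**Theorem 4** (Minimax lower bound)**.** *Let $S\ge4$, $A\ge2$, $\tau\le1/2$, $\epsilon\le c$ and*

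$$n\le c\Big(\frac S{\tau\epsilon^2}+\frac{SA}{\tau\epsilon}\Big).$$

*For every learner using $n$ transitions, there is an instance with $\gamma=1/2$ on which $\Psi_{m,\tau}(\hat\pi)<\Psi^*-\epsilon$ with probability at least $1/4$.*

The first term comes from a family of $2^{\Theta(S)}$ data laws, so Corollary 1 is also tight up to logarithms.

The direction of the divergence in the training loss is essential for horizon-free learning.

**Proposition 2** (Opposite direction)**.** *Replace $J_m(Q)$ by $\mathbb E_\mu\mathrm{KL}(Q_x\|P_x)$, and let $\tau\le1/4$ and $\kappa\le c$. With four states and two actions, suboptimality $1/8$ with probability above $3/4$ requires $c/(\tau\kappa^2\log^2(1/\kappa))$ transitions.*

## 7 Conclusion

Robust RL under a training-loss budget is learnable from any data distribution, at a cost independent of the horizon. We have determined this cost up to logarithmic factors for finite MDPs and for finite classes of data laws. The results are statistical, and we do not claim that the plug-in problems can be solved in polynomial time. They assume independent transitions and a stationary benchmark, and Theorem 2 concerns the enlarged parametric set. Whether a single stationary plug-in policy attains the rate of Theorem 3 remains open.

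## A Theoretical Proofs

For $\pi\in\Pi$, let $R^\pi$ and $Q^\pi$ denote averages over $a\sim\pi(\cdot|s)$, and let $\mathrm{sp}(f)=\sup f-\inf f$. The Bellman operator of a fixed kernel is a monotone contraction. Hence, for a bounded function $W$ and a constant $\eta$,

$$\kappa R^\pi+\gamma Q^\pi W\le W+\kappa\eta\quad\Longrightarrow\quad V_\pi^Q\le W+\eta.\tag{1}$$

### A.1 Stability in the Budget

**Lemma 1** (Resets)**.** *Fix $\pi\in\Pi$, a kernel $Q$, $\alpha\in(0,1)$ and $\zeta>0$. For some state $o$, the kernel $\bar Q=(1-\alpha)Q+\alpha\delta_o$ satisfies*

$$V_\pi^{\bar Q}\le V_\pi^Q+\zeta,\qquad\mathrm{sp}(V_\pi^{\bar Q})\le\kappa/\alpha.$$

*If $\mathcal S$ is finite, one can take $\zeta=0$.*

*Proof.* Let $v=V_\pi^Q$ and choose $o$ with $v(o)\le\inf v+\kappa\zeta$. Then $\bar Q^\pi v\le Q^\pi v+\kappa\zeta$, so (1) gives the first claim. The Bellman equation for $\bar Q$ gives $\mathrm{sp}(V_\pi^{\bar Q})\le\kappa+(1-\alpha)\,\mathrm{sp}(V_\pi^{\bar Q})$, which is the second. ∎

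**Lemma 2** (Guidance)**.** *Let $\pi\in\Pi$ and $\alpha,\vartheta\in(0,1)$. Suppose that a sub-probability kernel $K$ satisfies*

$$K_x(f^{1-\vartheta})\le\big((1-\alpha)Q_x(f)\big)^{1-\vartheta}\tag{2}$$

*for all $x$ and all measurable $f:\mathcal S\to[0,1]$. Then*

$$\inf_oV_\pi^{K[o]}(\rho)\le V_\pi^Q(\rho)+2\vartheta\log(e/\alpha).$$

*Proof.* We may assume $\vartheta\log(1/\alpha)\le1$, since otherwise the claim is trivial. Take $\bar Q$ from Lemma 1 and set

$$v=V_\pi^{\bar Q},\quad g=\inf v,\quad b=\max(\alpha,\kappa),\quad D=\kappa/b,\quad h=(v-g)/D,\quad y=\bar Q^\pi h.$$

Since $\mathrm{sp}(v)\le\min(1,\kappa/\alpha)=D$, both $h$ and $y$ take values in $[0,1]$. The Bellman equation reads $v-\bar Q^\pi v=\kappa(R^\pi-\bar Q^\pi v)$, so $|h-y|\le b$.

On $[0,1]$, the function $\phi(t)=t^{1-\vartheta}-t$ is concave, with $\phi(0)=0$, $0\le\phi\le\vartheta$ and $\phi'\ge-\vartheta$. Where $y\le h$, this gives $\phi(y)-\phi(h)\le\vartheta b$. Where $y>h$, subadditivity gives $\phi(y)-\phi(h)\le\phi(y-h)\le\phi(b)+\vartheta b$. Moreover, $\phi(b)=b(b^{-\vartheta}-1)\le2b\vartheta\log(1/\alpha)$. Thus

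$$\phi(y)\le\phi(h)+b\eta,\qquad\eta:=\vartheta+2\vartheta\log(1/\alpha).$$

Let $W=g+Dh^{1-\vartheta}=v+D\phi(h)$, and choose $o$ with $W(o)\le g+\kappa\zeta$. By (2), the inequality $(1-\alpha)Q\le\bar Q$, and Jensen's inequality over actions,

$$K[o]^\pi W\le g+Dy^{1-\vartheta}+\kappa\zeta=\bar Q^\pi v+D\phi(y)+\kappa\zeta.$$

Consequently,

$$\kappa R^\pi+\gamma K[o]^\pi W\le v+D\phi(y)+\kappa\zeta\le W+\kappa(\eta+\zeta).$$

By (1), $V_\pi^{K[o]}\le W+\eta+\zeta\le V_\pi^Q+\vartheta+\eta+2\zeta$. Let $\zeta\to0$. ∎

**Proof of Proposition 1.** The left inequality follows from inclusion of the sets. For the right one, put $\alpha=\theta\tau/2$ and $\vartheta=3\theta$, so that $-\log(1-\alpha)\le\theta\tau$.

Given $Q$ with $J_m(Q)\le(1+\theta)\tau$, define $K_x=P_x^\vartheta((1-\alpha)Q_x)^{1-\vartheta}$ through densities. Hölder's inequality gives (2). Since $K[o]\ge K$, for every $o$ we have

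$$J_m(K[o])\le(1-\vartheta)\big(J_m(Q)-\log(1-\alpha)\big)\le(1-3\theta)(1+2\theta)\tau\le(1-\theta)\tau.$$

Lemma 2 now gives the claim, because $2\vartheta\log(e/\alpha)\le\omega(\theta)$.

For the parametric set, given $Q=K_{\xi,w,\sigma}[o']$, take $K=K_{\xi,w',\sigma'}$ with $w'=(1-\vartheta)w$ and $\sigma'=(1-\vartheta)(\sigma-\log(1-\alpha))$. This is the next-state marginal of

$$G_0^\vartheta\big((1-\alpha)e^{-\sigma}G_\xi^wG_0^{1-w}\big)^{1-\vartheta}.$$

Hölder's inequality in $z$ gives (2), and the same loss calculation applies. ∎

### A.2 General State Spaces

In this section and the next, fix

$$\theta=c_0\epsilon/L,\qquad\alpha=\theta\tau/2,\qquad\beta=\alpha\theta,\qquad B=2+\log(1/\beta).$$

The absolute constant $c_0$ is chosen last, and the constants inside the proofs do not depend on it. For any fixed $C$, a small enough $c_0$ ensures $C\theta+\omega(C\theta)\le\epsilon/4$. Once $c_0$ is fixed, $B=O(L)$.

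Let $\psi(t)=e^{-t}-1+t$. The elementary bound $\psi(t)\ge t^2/(2+t_+)$ gives

$$t^2\le B\psi(t)\qquad\text{for }t\le\log(1/\beta).\tag{3}$$

**Lemma 3** (Loss transfer)**.** *Let $m=\mu P$, $m'=\mu'P'$ and $Q'=(1-\beta)Q+\beta P'$. Then*

$$\sqrt{J_{m'}(Q')}\le\sqrt{J_m(Q)}+3\sqrt B\,\mathrm{Hel}(m,m').$$

*Proof.* For $p>0$ and $q\ge0$, put

$$t=\log\frac p{(1-\beta)q+\beta p}\le\log(1/\beta),\qquad F(p,q)=p\,\psi(t),$$

and extend $F$ continuously to $p=0$. Then $\partial_pF=t-\beta(e^t-1)$, which lies between $0$ and $t$ by the mean value theorem. By (3), $\sqrt p\,|\partial_pF|\le\sqrt{BF}$. Hence $\sqrt F$ is $\sqrt B$-Lipschitz as a function of $\sqrt p$.

Let $f_P(x)^2=\mathrm{KL}(P_x\|(1-\beta)Q_x+\beta P_x)$. This is the integral of $F$ evaluated at the densities of $P_x$ and $Q_x$. Minkowski's inequality therefore gives

$$f_{P'}(x)\le f_P(x)+\sqrt B\,\mathrm{Hel}(P_x,P'_x).$$

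Also $f_P(x)^2\le B$, and $f_P(x)^2\le\mathrm{KL}(P_x\|Q_x)$ by convexity. Applying Minkowski's inequality twice more,

$$\sqrt{J_{m'}(Q')}=\|f_{P'}\|_{L^2(\mu')}\le\|f_P\|_{L^2(\mu)}+\sqrt B\,\mathrm{Hel}(\mu,\mu')+\sqrt B\,\mathrm{Hel}(\mu'P,\mu'P').$$

Data processing gives $\mathrm{Hel}(\mu,\mu')\le\mathrm{Hel}(m,m')$. The triangle inequality through $\mu P$ then gives $\mathrm{Hel}(\mu'P,\mu'P')\le2\,\mathrm{Hel}(m,m')$. ∎

**Proof of Theorem 1.** The hypothesis ensures $3\sqrt B\,\mathrm{Hel}(m,m')\le\theta\sqrt\tau$. Fix $\pi$ and a kernel $Q$ with $J_m(Q)\le\tau$. The kernel $\bar Q$ of Lemma 1 has $J_m(\bar Q)\le(1+\theta)\tau$. By Lemma 3, $Q'=(1-\beta)\bar Q+\beta P'$ has $J_{m'}(Q')\le(1+4\theta)\tau$.

For $v=V_\pi^{\bar Q}$, the span bound gives $Q'^\pi v\le\bar Q^\pi v+\kappa\theta$. By (1), $V_\pi^{Q'}\le V_\pi^Q+\zeta+\theta$. Take the infimum over $Q$ and $\zeta$ and apply Proposition 1:

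$$\Psi_{m',\tau}(\pi)\le\Psi_{m',(1+4\theta)\tau}(\pi)+\omega(4\theta)\le\Psi_{m,\tau}(\pi)+\theta+\omega(4\theta).$$

Exchanging $m$ and $m'$ completes the proof. ∎

**Proof of Corollary 1.** Apply Markov's inequality to the square root of the likelihood ratio. A fixed $m'$ has likelihood at least that of $m$ with probability at most $\exp(-n\,\mathrm{Hel}^2(m,m')/2)$. A union bound gives $\mathrm{Hel}^2(m,\hat m)\le2\log(|\mathcal M|/\delta)/n$ for the maximizer $\hat m$, and Theorem 1 applies. ∎

**Proof of Theorem 2.** By Bernstein's inequality and a union bound, with probability at least $1-\delta$,

$$|(\hat m-m)(\ell_\xi)|\le\theta\big(\tau+m(\ell_\xi)_+\big)\qquad\text{for all }\xi.$$

Suppose that $(\xi,w,\sigma)$ meets the budget $\tau$ under one of $m$ and $\hat m$. Then $w\,m(\ell_\xi)_+\le\frac{1+\theta}{1-\theta}\tau\le2\tau$, so it meets the budget $(1+3\theta)\tau$ under the other. By Proposition 1, the two robust values differ by at most $\omega(3\theta)\le\epsilon$. ∎

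To verify the value of $M$ stated for exact likelihoods, write $\ell_\xi=t_\xi-t_0$ with $t_\xi=\log(dP/dG_\xi)$. Then

$$\ell_\xi^2\le4\min(t_\xi^2,b^2)+4\min(t_0^2,b^2)\le4(b+2)\big(\psi(t_\xi)+\psi(t_0)\big).$$

Now integrate, using $m(\psi(t_\xi))\le J_m(G_\xi)\le m(\ell_\xi)+\tau$.

### A.3 The Minimax Upper Bound

We use the Donsker–Varadhan inequality $\mathrm{KL}(\nu\|\nu')\ge\nu(u)-\log\nu'(e^u)$. Since $J_m(Q)=\mathrm{KL}(m\|\mu Q)$, a function $u$ can certify that $Q$ exceeds the budget. The next lemma shows that few certificates are needed for any one policy.

**Lemma 4** (Certificates)**.** *There is a set $\mathcal U$ of functions $\mathcal S\times\mathcal A\times\mathcal S\to[-B,B]$ with $\log|\mathcal U|\le4SAB$ and the following property. For each $m=\mu P$ and $\pi\in\Pi$, there is a subset $\mathcal U(m,\pi)$ with $\log|\mathcal U(m,\pi)|\le2SB$ such that, whenever $t>0$ and*

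$$V_\pi^Q(\rho)<\Psi_{m,t}(\pi)-3\theta,$$

*some $u\in\mathcal U(m,\pi)$ satisfies:*

- *(i) $(\mu Q)(e^u)\le1+3\theta\tau$, and $e^{u(x,\cdot)}\le2$ whenever $\mu(x)=0$;*
- *(ii) $m(u)\ge(1-\theta)t$;*
- *(iii) $m(u^2)\le B\,m(u)$.*

*Proof.* **Step 1: a summary of $Q$.** Take $\bar Q$ from Lemma 1 with $\zeta=0$, and let $v=V_\pi^{\bar Q}$. Let $h$ be $\alpha(v-\min v)/\kappa$ rounded down to a multiple of $\beta$. Then $h\in[0,1]$. Let $o$ be the first state with $h(o)=0$.

Put $Q^\circ=(1-\beta)\bar Q+\beta P$ and $\mathcal A_s=\{a:\mu(s,a)>0\}$. Let $T_s$ be $\sum_{a\in\mathcal A_s}\pi(a|s)Q^\circ_{s,a}(h)$ rounded up to a multiple of $\beta$. The pair $(h,T)$ takes at most $(3/\beta)^{2S}$ values. We construct $u$ from $(m,\pi,h,T)$ alone, which gives the bound on $|\mathcal U(m,\pi)|$.

**Step 2: tilting one row.** For $\mu(x)>0$ and $\lambda\ge0$, define

$$z_x=\min\{b_x+\lambda h,\ 1/\beta\},$$

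where $b_x$ is the least nonnegative number with $P_x(1/z_x)\le1$. Sums against $P_x$ are over its support. We have $b_x\le1$, and $b_x$ is $1$-Lipschitz in $\lambda$ because $0\le h\le1$. Set

$$Q_x^\lambda=P_x/z_x+\big(1-P_x(1/z_x)\big)\delta_o.$$

If the added mass is positive, then $b_x=0$ by minimality, so $z_x(o)=0$. In all cases, therefore, $Q_x^\lambda(z_x)=1$.

On the support of $P_x$ we have $z_x(s')\ge P_x(s')$. Hence $Q_x^\lambda(h)=P_x(h/z_x)$ is continuous in $\lambda$. For $\lambda\ge\beta^{-2}$, we have $z_x=1/\beta$ wherever $h>0$, and so $Q_x^\lambda(h)=\beta P_x(h)\le Q_x^\circ(h)$.

**Step 3: choosing the tilts.** For each state $s$, set $\lambda_x=y_s\pi(a|s)/\mu(x)$ for $a\in\mathcal A_s$, where $y_s\ge0$ is the least number such that

$$\sum_{a\in\mathcal A_s}\pi(a|s)\,Q_x^{\lambda_x}(h)\le T_s.\tag{4}$$

By Step 2, this number exists, and (4) is an equality if $y_s>0$. Let $Q_x^\dagger=Q_x^{\lambda_x}$ when $\mu(x)>0$. On the other rows, let $Q_x^\dagger=\bar Q_x$, $b_x=1$, $\lambda_x=0$ and $z_x=1$.

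By (4), $(Q^\dagger)^\pi h\le\bar Q^\pi h+2\beta$. Undoing the rounding of $h$ gives $(Q^\dagger)^\pi v\le\bar Q^\pi v+3\kappa\theta$. By (1), $V_\pi^{Q^\dagger}(\rho)\le V_\pi^Q(\rho)+3\theta<\Psi_{m,t}(\pi)$. So $Q^\dagger$ exceeds the budget $t$, and

$$t<J_m(Q^\dagger)\le m(\log z).\tag{5}$$

**Step 4: validity for $Q$.** For $\mu(x)>0$, let $r_x=b_x+\lambda_xh-z_x\ge0$. This function vanishes at $o$, and $z_x=1/\beta$ wherever it is positive. Thus $Q_x^\dagger(r_x)=\beta P_x(r_x)\le Q_x^\circ(r_x)$, and

$$Q_x^\circ(z_x)-1=(Q_x^\circ-Q_x^\dagger)(z_x)\le\lambda_x(Q_x^\circ-Q_x^\dagger)(h).$$

Multiply by $\mu(x)$ and sum over $a\in\mathcal A_s$. The right side is zero if $y_s=0$, and it is nonpositive otherwise by equality in (4). Hence $(\mu Q^\circ)(z)\le1$. Since $Q^\circ\ge(1-\theta\tau)Q$, we obtain $(\mu Q)(z)\le1+2\theta\tau$.

**Step 5: rounding.** Capping $\lambda_x$ at $\beta^{-2}$ does not change $z$. Round $b_x$ and the capped $\lambda_x$ up to multiples of $\beta$. The resulting function $z^\sharp$ satisfies $z\le z^\sharp\le\min(z+2\beta,1/\beta)$. Define

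$$u=\log\big((1-\theta)z^\sharp+\theta\big).$$

At most $(9\beta^{-4})^{SA}$ functions have this form, and they constitute $\mathcal U$. Each satisfies $|u|\le\log(1/\beta)$.

Property (i) follows from Step 4 and the definition of $z$ on rows with $\mu(x)=0$. Property (ii) follows from (5) and concavity of the logarithm. By convexity, $m(e^{-u})\le(1-\theta)m(1/z)+\theta\le1$. Therefore $m(\psi(u))\le m(u)$, and (3) gives (iii). ∎

**Proof of Theorem 3.** Let $\iota=B+\log(nSAk/\delta)$. The hypothesis on $n$ ensures

$$S\iota^2/n\le\theta^2\tau,\qquad SA\iota^2/n\le\theta\tau.\tag{6}$$

Fix $\pi^*\in\Pi$ with $\Psi_{m,\tau}(\pi^*)\ge\Psi^*-\theta$. Let $m_j'$ be the empirical law of the transitions not selected in round $j$. Let $\mu_j$ be the state–action marginal of $m_j$, and put $\tilde\mu_j=\max(\mu_j,1/n)$ and $\mathcal U_j=\mathcal U(m_j,\pi_j)$.

**Step 1: concentration.** Let $\nu$ be any of the laws $m_j,m_j'$. For a fixed $f$ with $|f|\le2B$ and for $\vartheta\in(0,1]$, Bernstein's inequality gives

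$$|(\nu-m)(f)|\le\frac\vartheta B\,m(f^2)+\frac{CBr}{\vartheta n}\tag{7}$$

with probability at least $1-2e^{-r}$. We claim that, with probability at least $1-\delta$, the following hold for all such $\nu$ and all $i\ne j$.

- **(E1)** For $u,u'\in\mathcal U$: $\ |(\nu-m)(u-u')|\le m((u-u')^2)/(32B)+C\theta\tau$.
- **(E2)** For $u\in\mathcal U$: $\ |(\nu-m)(u^2)|\le m(u^2)/2+CB\theta\tau$.
- **(E3)** For $u\in\mathcal U(m,\pi^*)$: $\ |(m_j-m)(u)|\le\theta\,m(u^2)/B+C\theta\tau$. The same bound holds for $|(m_j'-m)(u)|$ when $u\in\mathcal U_j$.
- **(E4)** For $u\in\mathcal U_i$: $\ |(m_j-m_j')(u)|\le\theta\,(m_j+m_j')(u^2)/B+C\theta\tau$.
- **(E5)** $\mathrm{KL}(\mu_j\|\mu)\le C\theta\tau$ and $\sum_x\mu(x)^2/\tilde\mu_j(x)\le1+C\theta\tau$.

Each claim follows from (6) and a union bound. For (E1) and (E2), apply (7) to $u-u'$ and to $u^2/B$, with $r=CSA\iota$. For (E3), take $r=CS\iota$ and $\vartheta=\theta$, noting that $m_j'$ is independent of $\mathcal U_j$.

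For (E4), condition on the data and on the coins of round $i$. This fixes $\mathcal U_i$ and $m_j+m_j'$, and it makes $(m_j-m_j')(u)$ a Rademacher sum. Hoeffding's inequality bounds its absolute value by $\sqrt{4r\,(m_j+m_j')(u^2)/n}$ with probability at least $1-2e^{-r}$. Take $r=CS\iota$ and apply the AM–GM inequality.

The first part of (E5) follows from the method-of-types bound $\Pr(\mathrm{KL}(\mu_j\|\mu)>r)\le(n+1)^{SA}e^{-nr}$. For the second, Bernstein's inequality at each $x$ gives $|\mu_j-\mu|\le C(\sqrt{\mu\iota/n}+\iota/n)$. This implies $\mu\le2\mu_j+C\iota/n$, and hence $(\mu-\tilde\mu_j)^2\le C\iota^2\tilde\mu_j/n$. Finally,

$$\sum_x\frac{\mu^2}{\tilde\mu_j}=\sum_x\frac{(\mu-\tilde\mu_j)^2}{\tilde\mu_j}+2-\sum_x\tilde\mu_j\le1+\frac{CSA\iota^2}n.$$

Assume (E1)–(E5) from now on.

**Step 2: every empirical optimum is high.** Suppose that $V_{\pi^*}^Q(\rho)<\Psi_{m,\tau}(\pi^*)-3\theta$, and take $u\in\mathcal U(m,\pi^*)$ from Lemma 4. The chain rule and the Donsker–Varadhan inequality give

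$$J_{m_j}(Q)+\mathrm{KL}(\mu_j\|\mu)=\mathrm{KL}(m_j\|\mu Q)\ge m_j(u)-3\theta\tau.$$

By (E3), (ii) and (iii), $m_j(u)\ge(1-\theta)^2\tau-C\theta\tau$. With (E5), this yields $J_{m_j}(Q)>(1-C_1\theta)\tau$ for an absolute constant $C_1$. Therefore $\Psi_{m_j,(1-C_1\theta)\tau}(\pi^*)\ge\Psi^*-4\theta$.

Let $t=(1+C_2\theta)\tau$, with $C_2$ chosen below. Apply Proposition 1 to $\pi^*$, then the near-optimality of $\pi_j$, then Proposition 1 to $\pi_j$. This gives

$$\Psi_{m_j,t}(\pi_j)\ge\Psi^*-5\theta-\omega(C_1\theta)-\omega(C_2\theta).\tag{8}$$

**Step 3: no feasible kernel defeats two policies.** Say that $Q$ *defeats* $j$ if $V_{\pi_j}^Q(\rho)<\Psi_{m_j,t}(\pi_j)-3\theta$. Suppose that $Q$ defeats two indices, say $1$ and $2$. Take certificates $u_j\in\mathcal U_j$ from Lemma 4 and put

$$d=u_1-u_2,\qquad\Lambda=\tfrac12\big(m_1(u_1)+m_2(u_2)\big)\ge(1-\theta)t.$$

By (iii) and (E2), the second moments of $u_1$ and $u_2$ under $m$, and under every $\nu$, are at most $CB\Lambda$. Decompose

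$$(m_1-m)(u_1)=(m_1'-m)(u_1)+(m_1-m_1')(u_2)+(m_1-m_1')(d).$$

By (E3) and (E4), the first two terms are at most $C\theta\Lambda$. By (E1), the last is at most $m(d^2)/(16B)+C\theta\tau$. The same argument applies with the indices exchanged, so

$$\tfrac12m(u_1+u_2)+\frac{m(d^2)}{16B}\ge(1-C\theta)\Lambda.\tag{9}$$

Averaging the two certificates recovers the quadratic term. On the support of $\mu$, define

$$Z=\frac{\tilde\mu_1e^{u_1}+\tilde\mu_2e^{u_2}}{2\mu},\qquad\chi=\frac\mu2\Big(\frac1{\tilde\mu_1}+\frac1{\tilde\mu_2}\Big).$$

By (i) and (6), $(\mu Q)(Z)\le1+3\theta\tau+2SA/n\le1+5\theta\tau$. Hence $J_m(Q)\ge m(\log Z)-5\theta\tau$. Jensen's inequality and (E5) give $m(\log\chi)\le C\theta\tau$. By the Cauchy–Schwarz inequality,

$$Z\chi\ge\Big(\frac{e^{u_1/2}+e^{u_2/2}}2\Big)^2=e^{(u_1+u_2)/2}\cosh^2(d/4).$$

For $y\ge0$ we have $\tanh y\ge y/(1+y)$, and so $\log\cosh y\ge y^2/(2+2y)$. As $|d|\le2B$ and $B\ge2$, it follows that $2\log\cosh(d/4)\ge d^2/(16B)$. Combining these bounds with (9),

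$$J_m(Q)\ge\tfrac12m(u_1+u_2)+\frac{m(d^2)}{16B}-C\theta\tau\ge(1-C_3\theta)t,$$

where $C_3$ does not depend on $C_2$. Set $C_2=2C_3$. For small $c_0$, the right side exceeds $\tau$, so $Q$ is infeasible.

**Step 4: conclusion.** Every $Q$ with $J_m(Q)\le\tau$ defeats at most one index. By (8) and the choice of $c_0$,

$$V_{\hat\pi}^Q(\rho)=\frac1k\sum_jV_{\pi_j}^Q(\rho)\ge\Psi^*-8\theta-\omega(C_1\theta)-\omega(C_2\theta)-\frac1k\ge\Psi^*-\epsilon.\qquad∎$$

### A.4 Lower Bounds

**Proof of Theorem 4.** We prove the two terms separately, using Assouad's lemma (Tsybakov, 2009, Theorem 2.12). It states that if sample laws indexed by a hypercube are within total variation $1/3$ at neighboring vertices, then every estimator has expected error fraction at least $1/3$ at some vertex. At that vertex, the error fraction is at least $1/9$ with probability at least $1/4$.

Both constructions have deterministic nominal dynamics. A goal state $g$ pays reward $1$ and leads to an absorbing state $\bot$. Unspecified transitions lead to $\bot$, unspecified rewards are zero, and unassigned data mass sits on $(\bot,1)$.

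If $Q$ follows the nominal transition at $x$ with probability $e^{-y_x}$, then $J_m(Q)=\sum_x\mu(x)y_x$. Rewards are nonnegative, so against any policy the adversary does best by sending all remaining mass to $\bot$.

**The term $S/(\tau\epsilon^2)$.** Let $N=\lfloor(S-2)/2\rfloor$, and write $\operatorname{avg}$ for the mean over $i\le N$. The initial state is uniform on $s_1,\dots,s_N$. Action $1$ moves $s_i\to s_i'\to g$. Every other action at $s_i'$ pays $1/(2e)$. For $\Delta\le1/2$ and $\sigma\in\{1,1-\Delta\}^N$, set

$$\mu(s_i,1)=\frac\tau{2N},\qquad\mu(s_i',1)=\frac{\sigma_i\tau}{2N}.$$

Taking action $1$ at $s_i$ can only help, so assume that the policy does so. Let $q_i$ be its probability of then avoiding action $1$ at $s_i'$, and put $W_i(z)=(1-q_i)e^{-z}+q_i/e$. Then

$$8\Psi_{m,\tau}(\pi)=\min\big\{\operatorname{avg}e^{-y_i}W_i(z_i):\ y,z\ge0,\ \operatorname{avg}(y_i+\sigma_iz_i)\le2\big\}.$$

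For $q_i=1-\sigma_i$, the AM–GM inequality gives $W_i(z)\ge e^{-\sigma_iz-(1-\sigma_i)}$. Jensen's inequality then yields

$$8\Psi^*\ge v_\sigma:=\exp\big(-2-\operatorname{avg}(1-\sigma_i)\big)\ge e^{-3}.$$

For an arbitrary $q$, choose $z_i\in\{0,1,2\}$ to minimize

$$F_i=\log W_i(z_i)+\sigma_iz_i+1-\sigma_i.$$

The choice $z_i=1$ shows that $F_i\le0$. Let $Y=2+\operatorname{avg}(1-\sigma_i-F_i)\ge2$ and $y_i=Y+\log W_i(z_i)$. Since $W_i(z_i)\ge e^{-2}$, we have $y_i\ge0$, and the budget holds with equality. Therefore

$$8\Psi_{m,\tau}(\pi)\le e^{-Y}=v_\sigma\exp(\operatorname{avg}F_i).$$

Estimate $\sigma_i$ as $1-\Delta$ exactly when $q_i\ge\Delta/3$. There are two kinds of error.

- If $\sigma_i=1$ and $q_i\ge\Delta/3$, the choice $z_i=0$ gives $F_i\le-q_i/2\le-\Delta/6$.
- If $\sigma_i=1-\Delta$ and $q_i<\Delta/3$, the choice $z_i=2$ gives $F_i\le2q_i-\Delta\le-\Delta/3$.

The suboptimality is thus at least $c\Delta$ times the error fraction. Neighboring data laws have $\mathrm{KL}\le\chi^2\le C\tau\Delta^2/N$. Taking $\Delta$ to be a large constant multiple of $\epsilon$, Pinsker's inequality and Assouad's lemma give the first term.

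**The term $SA/(\tau\epsilon)$.** The initial state is uniform on $S-2$ states. At each of them, $2\lfloor A/2\rfloor$ actions lead to $g$, giving $N\asymp SA$ such state–action pairs in total. Match these actions in twos within each state. Give the two members of each match the weights $w_x=(1\pm\Delta)/N$ in an unknown order, and set $\mu(x)=\tau w_x$.

Let $p$ be the law of the policy's first state–action pair. We may assume that it is supported on these $N$ pairs. Then

$$4\Psi_{m,\tau}(\pi)=\min\{p(e^{-y}):\ y\ge0,\ w(y)\le1\}.$$

A stationary policy realizes $p=w$, so $4\Psi^*\ge1/e$ by Jensen's inequality. For general $p$, let $d=\mathrm{TV}(p,w)$, $E=\{x:p_x>w_x\}$ and $f=\mathbf 1_E-w(E)$. Then $|f|\le1$, $w(f)=0$ and $p(f)=d$. The choice $y=1+df/2$ is feasible. Since $e^{-t}\le1-t+t^2$ for $|t|\le1$,

$$4\Psi_{m,\tau}(\pi)\le e^{-1}(1-d^2/4).$$

In each match, guess that the action with larger $p_x$ has the larger weight. Each error contributes at least $2\Delta/N$ to $\|p-w\|_1$. The suboptimality is thus at least $c\Delta^2$ times the squared error fraction. Neighboring laws again have $\mathrm{KL}\le C\tau\Delta^2/N$. Taking $\Delta$ to be a large constant multiple of $\sqrt\epsilon$ gives the second term. ∎

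**Proof of Proposition 2.** At the initial state, action $1$ leads to a waiting state $b$, and action $2$ leads to an absorbing state with reward $1/2$. At $b$, action $1$ reaches an absorbing state with reward $1$ with probability $1/2$, and otherwise stays. Action $2$ always stays. All other rewards are zero.

Let $\mathsf h$ denote binary entropy. The two instances have

$$\mu(b,1)=\frac\tau{\log2}\qquad\text{and}\qquad\mu(b,1)=\frac\tau{\log2-\mathsf h(9\kappa)},$$

with the remaining mass spread equally over the other pairs. The adversary can change only the exit probability $p$ at $(b,1)$, at cost $\mu(b,1)(\log2-\mathsf h(p))$.

In the first instance it can set $p=0$, so $b$ is worth $0$. In the second it must keep $p\ge9\kappa$, so the optimal robust value at $b$ is $9\gamma/(1+9\gamma)\ge0.85$. Hence a $1/8$-optimal policy enters $b$ with probability below $1/2$ in the first instance and above $1/2$ in the second.

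The two data laws have KL divergence at most $C\tau\,\mathsf h(9\kappa)^2\le C\tau\kappa^2\log^2(1/\kappa)$. By Pinsker's inequality, distinguishing them with probability above $3/4$ requires the stated number of transitions. ∎
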